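\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\vt}{\bm{\vartheta}}
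\newcommand{\bD}{\bm{\Delta}}
\newcommand{\dmu}{\dot{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\algofu}{\texttt{Slate-Lift-OFU}}
\newcommand{\algbase}{\texttt{Slate-Baseline}}
\newcommand{\algfix}{\texttt{Slate-Lift-Fixed}}

\title{Near-Optimal Burn-in for Every Logistic Slate Bandit\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider logistic contextual slate bandits, in which a learner fills each of $N$ slots with one of $K$ items in $\R^d$ and sees one binary reward for the whole slate. The regret bound of Goyal and Sinha requires a diversity assumption and has an additive burn-in term $S^6d^2N^2\kappa$, where $\kappa$ is exponential in the parameter norm bound $S$. We show that the burn-in is governed by a different quantity, the \emph{minimax lift} $\Lambda$ of the item sets. This is the factor by which the best slate can outperform the safest randomized slate. With no diversity assumption, our polynomial-time algorithms have regret $\tilde O(dN(\sum_t\dmu_t^\star)^{1/2})$ plus a multiple of $\Lambda$, where $\dmu_t^\star$ is the reward variance of the best slate. The multiplier is $\mathrm{poly}(d,N,S,K)$ for fixed items and $\mathrm{poly}(d,N,S,e^{S/\sqrt N})$ for adversarial contexts, up to logarithms. Conversely, on \emph{every} choice of item sets, every algorithm pays a burn-in of order $\Lambda/S$. The main step is to approximate $\Lambda$, a minimax problem over distributions on $K^N$ slates, by a convex program with $NK+2$ variables. Under the hypotheses of Goyal and Sinha, $\kappa$ disappears from our bound once $N\ge S^2\log(T/\delta)$.
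\end{abstract}

\section{Introduction}

A web page or an advertisement is assembled from several components, and a visitor responds only to the finished product. Slate bandits with bandit feedback describe this situation. With $N$ slots and $K$ candidates per slot there are $K^N$ slates, so a useful algorithm cannot enumerate them. Goyal and Sinha \cite{GS} gave such an algorithm for logistic rewards and changing item sets. Their main theorem states that, under a diversity assumption, its regret is\footnote{Their sum omits $\tilde O(S^6d^2N^2\kappa)$ rounds. Restoring these rounds does not change the order of the bound.}
\begin{equation}\label{eq:GS}
\tilde O\Big(SdN\sqrt{\textstyle\sum_{t}\dmu_t^\star}+S^6d^2N^2\kappa\Big).
\end{equation}
Here $S$ bounds the norm of the parameter, $\dmu_t^\star$ is the reward variance of the best slate in round $t$, and $\kappa$ is the largest inverse slope of the logistic function on the problem. For slates of unit norm, $\kappa\approx e^S$.

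We call the second term the \emph{burn-in}. It is the only exponentially large part of \eqref{eq:GS}. The bound says nothing until $T$ exceeds $\kappa$, and the burn-in dominates until $T$ exceeds $\kappa^2$. However, $\kappa$ depends on the items only through their norms. Section~\ref{sec:prelim} gives two problems with the same $\kappa$, one with polynomial and one with exponential burn-in. A better worst-case power of $\kappa$ would therefore not say how hard a given problem is.

We ask for the burn-in that each particular collection of item sets requires, and whether it can be attained in polynomial time. Our answers are as follows.

\subsection{Our Contributions}

\begin{enumerate}
\item We give an algorithm, \algofu, that explores around a baseline chosen by the user. For adversarial item sets, with no diversity assumption, its regret is (Theorem~\ref{thm:main})
\[
\tilde O\Big(dN\sqrt{\textstyle\sum_t\dmu_t^\star}+S^2d^2N^2\min\{\kappa,\;S^2\chi^2L\}\Big).
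\]
The \emph{lift} $L$ is the ratio of the best success probability to that of the baseline, and $\chi\le e^{2S/\sqrt N}$ is the largest effect of one item swap on the odds. The algorithm knows neither. Both terms improve on \eqref{eq:GS}. Under the hypotheses of \cite{GS}, the burn-in is $\tilde O(S^4d^2N^2)$ once $N\ge S^2\log(T/\delta)$.

\item Let $\Lambda$ be the smallest worst-case lift of any distribution over slates. We compute in polynomial time a product distribution whose worst-case lift is at most $\mathrm{poly}(N,S,\min\{K,e^{S/\sqrt N}\})\,\Lambda$ (Theorem~\ref{thm:baseline}).

\item For fixed item sets, \algfix\ removes $\chi$. Its burn-in is $\tilde O((NK+S^4d^2N^2)L)$ for every $N$ (Theorem~\ref{thm:fixed}).

\item On every collection of item sets, every algorithm pays a burn-in of order $\Lambda/S$ (Theorem~\ref{thm:lower}). Thus our burn-in is optimal up to polynomial factors for each fixed collection, and for changing collections when $N\ge S^2$ (Corollary~\ref{cor:opt}). For fewer slots the contextual bound has a further factor $e^{O(S/\sqrt N)}$. Such a factor is necessary in any bound that does not depend on $K$ (Proposition~\ref{prop:swap}).
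\end{enumerate}

\subsection{Related Work}

The closest work is \cite{GS}. We keep its model and its plan of fitting one joint parameter while choosing items with one design matrix per slot. There, diversity is used to show that the slate-level design matrix is nearly block diagonal. We obtain block structure from the learner's own coin flips. Randomizing actions to cancel a common offset is familiar from semiparametric bandits \cite{KWS}.

For logistic bandits in dimension $D$, Faury et al.\ \cite{F20} moved $\kappa$ into an additive term. Abeille et al.\ \cite{A21} identified the leading rate $D\sqrt{T\dmu^\star}$. They also showed that geometry can shorten the transient phase, for example on the unit ball or when there are few bad arms. Later work improved computation \cite{F22}, warm-up designs \cite{MJJ} and the number of updates \cite{Saw}. Lee et al.\ \cite{LYJ} obtain $\tilde O(D(\sum_t\dmu_t^\star)^{1/2}+D^2\kappa)$ with no polynomial factor in $S$. Our bound is within a factor $S^2$ of theirs on every instance, and its burn-in can be exponentially smaller. Bae and Lee \cite{BL} improve the dependence of the leading term on $D$ for finitely many arms, which we do not attempt. Applied directly to slates, all these methods optimize over $K^N$ arms. We know of no earlier characterization of the burn-in for each product action set.

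The minimax lift is a soft version of the maximin volume \cite{HY} and the fractional covering number \cite{CF}, and our lower bound follows the same pattern as theirs. Ratios of maximal to average click probability appear in rank-one bandits \cite{Kat}, and slot-by-slot comparisons appear in factored bandits \cite{ZS}. Proposition~\ref{prop:swap} adapts the nearly orthogonal construction of Dong et al.\ \cite{DMV}. Other borrowed tools are credited where they are used.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\|\x\|_{\mathbf A}^2=\x^\top\mathbf A\x$. A vector $\x\in\R^{dN}$ has blocks $\x^1,\dots,\x^N\in\R^d$. The letter $C$ denotes an absolute constant that may change between statements, and $\tilde O$ hides logarithmic factors. Running times count arithmetic operations and evaluations of elementary functions.

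\subsection{Slate Bandits}

There are $T\ge2$ rounds. In round $t$ the learner sees nonempty sets $\X_t^1,\dots,\X_t^N\subset\R^d$, each with at most $K$ items of norm at most $1/\sqrt N$. It plays a slate $\x_t\in\X_t=\X_t^1\times\dots\times\X_t^N$. In the \emph{contextual setting} the sets may depend arbitrarily on the past. This includes the setting of \cite{GS}, where they are independent across slots and i.i.d.\ over time. In the \emph{fixed-arm setting}, $\X_t=\X$ for all $t$.

\paragraph{Logistic rewards:} The reward $y_t$ is Bernoulli with mean $\mu(\ip{\x_t}{\bt^\star})$, where $\mu(z)=1/(1+e^{-z})$. The parameter lies in $\Theta=\{\bt\in\R^{dN}:\|\bt\|\le S\}$ for a known $S\ge1$. Let $\x_t^\star$ be a best slate, and let $\mu_t^\star$ and $\dmu_t^\star$ be the values of $\mu$ and $\dmu$ at its logit $\ip{\x_t^\star}{\bt^\star}$. We drop $t$ in the fixed-arm setting. Put
\[
r_t=\mu_t^\star-\mu(\ip{\x_t}{\bt^\star}),\qquad R(T)=\sum_{t=1}^Tr_t,\qquad
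\kappa=\max_{t}\max_{\x\in\X_t,\,\bt\in\Theta}\frac1{\dmu(\ip{\x}{\bt})}.
\]

\begin{definition}[Lift]\label{def:lift}
For a distribution $\pi$ on a set of slates $\X$, let
\[
L(\pi,\bt)=\frac{\max_{\x\in\X}\mu(\ip{\x}{\bt})}{\E_{\x\sim\pi}\,\mu(\ip{\x}{\bt})},
\qquad
\Lambda(\X)=\min_\pi\max_{\bt\in\Theta}L(\pi,\bt).
\]
The minimum is over all distributions on $\X$. A \emph{baseline} is a distribution on $\X$ under which the slots are independent.
\end{definition}

In round $t$ the learner uses a baseline $\pi_t$, which may depend on the past and on $\X_t$. Its lift and the \emph{swap factor} are
\[
L=\max_tL(\pi_t,\bt^\star),\qquad
\chi=\max_{t,i}\max_{\x,\x'\in\X_t^i}\exp\ip{\x-\x'}{\bt^{\star,i}}\le e^{2S/\sqrt N}.
\]

\textbf{Remarks on Definition~\ref{def:lift}:} If every slot offers the two items $(0,\pm1)/\sqrt N$, a uniformly random slate succeeds with probability $1/2$, so $\Lambda\le2$. Suppose instead that every slot offers $(1,\pm1)/\sqrt{2N}$. Take $\bt^i=S(-1,s_i)/\sqrt{2N}$ with independent uniform signs $s_i$. The best slate has logit $0$, while any fixed slate succeeds with average probability at most $((1+e^{-S/N})/2)^N$. Hence $\Lambda\ge\frac12e^{S/2-S^2/(8N)}$. The two problems have the same $\kappa$.

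For comparison, the diversity assumption of \cite{GS} asks that the items chosen by their algorithm have conditional mean zero and conditional second moment at least $\rho\kappa\mathbf I$, for some $\rho>0$. We use it only in the last part of Corollary~\ref{cor:explicit}.

\section{\algofu}\label{sec:ofu}

\begin{algorithm}[ht]
\caption{\algofu}\label{alg:ofu}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $T$, $S$, $\delta\in(0,1/2]$ and a rule giving the baselines $\pi_t$.
\STATE Set $\beta=108(dN\log(3ST)+\log(3/\delta)+2)$, $\gamma=128\beta$, $\eta=1/(32\beta)$, $m=\max\{1,\lfloor N/(4S^2)\rfloor\}$.
\FOR{$t=1,\dots,T$}
\IF{$t=1$ or $\sum_{s=t_0}^{t-1}\varepsilon_s>1$}
\STATE (\emph{Refit.}) Set $t_0=t$. Find $\hat\bt\in\Theta$ with $\mathcal L_t(\hat\bt)\le\min_\Theta\mathcal L_t+1$. Set $\bW=\diag(\bW^1,\dots,\bW^N)=\bH_t(\hat\bt)$.
\ENDIF
\STATE For each $i$, let $\hat\x^i$ maximize $\ip{\x}{\hat\bt^i}$ over $\X_t^i$, and let $w_i=\max_{\x\in\X_t^i}\|\x-\hat\x^i\|^2_{(\bW^i)^{-1}}$.
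\IF{$\sum_iw_i>\eta$}
\STATE (\emph{Probing round.}) Draw $\ba_t\sim\pi_t$. In the $m$ slots with the largest $w_i$, let $\bb_t^i$ be an item farthest from $\ba_t^i$ in the norm $\|\cdot\|_{(\bW^i)^{-1}}$. In the other slots let $\bb_t^i=\ba_t^i$.
\ELSE
\STATE (\emph{Optimistic round.}) Let $\ba_t=\hat\x$, and let $\bb_t$ be the slate given by Lemma~\ref{lem:plan}.
\ENDIF
\STATE Play $\x_t$ drawn uniformly from $\Q_t=\prod_i\{\ba_t^i,\bb_t^i\}$, and observe $y_t$.
\STATE Set $\bD_t=\bb_t-\ba_t$, $B_t=\|\bD_t\|^2_{\bW^{-1}}$, $\tau_t=\eta/\max\{\eta,B_t\}$ and $\varepsilon_t=\tau_tB_t=\min\{\eta,B_t\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In each round, Algorithm~\ref{alg:ofu} selects two slates and tosses a fair coin between them in every slot. The function $\mathcal L_t$ is the negative log-likelihood of the first $t-1$ rewards. The design matrix is built from
\[
\omega_s(\bt)=\min_{\x\in\Q_s}\dmu(\ip{\x}{\bt}),\qquad
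\bM_s=\tau_s\diag\big(\bD_s^1(\bD_s^1)^\top,\dots,\bD_s^N(\bD_s^N)^\top\big),
\]
\[
\bH_t(\bt)=\frac{\beta}{S^2}\mathbf I+\sum_{s<t}\omega_s(\bt)\bM_s .
\]
The weight $\omega_s(\bt)$ is easy to compute. Indeed, $\dmu(z)$ decreases in $|z|$, and with $\bc_s=(\ba_s+\bb_s)/2$ we have
\begin{equation}\label{eq:range}
\max_{\x\in\Q_s}|\ip{\x}{\bt}|=|\ip{\bc_s}{\bt}|+\tfrac12\textstyle\sum_i|\ip{\bD_s^i}{\bt^i}|.
\end{equation}

Step 9 is the source of the smaller burn-in. A standard warm-up plays the most uncertain slate. That slate may have variance $1/\kappa$, so a unit of information may cost regret $\kappa$. On a product set, two items can be compared inside any slate, and we compare them inside a slate drawn from the baseline. Only $m$ slots change, so the logit moves by at most $\max\{1,\log\chi\}$. A unit of information then costs regret $O(S^2\chi^2L)$ (Lemma~\ref{lem:probe}).

The factor $\tau_t$ limits the leverage of each round, as in corruption-robust regression \cite{He}. Here it ensures that rounds whose weights are badly estimated cannot distort $\bW$. The next theorem and its corollary are proved in Appendix~\ref{app:ofu}.

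\begin{theorem}[Regret of \algofu]\label{thm:main}
In the contextual setting, for any baselines, with probability at least $1-\delta$,
\[
R(T)\le C\beta\sqrt{\sum_{t=1}^T\dmu_t^\star}+CS^2\beta^2\min\{\kappa,\;S^2\chi^2L\},
\qquad \beta=O\big(dN\log(ST)+\log(1/\delta)\big).
\]
On the same event there are at most $1+\kappa\beta$ refits.
\end{theorem}

The \emph{central baseline} draws the item in slot $i$ from a distribution whose mean is the point of least norm in the convex hull of $\X_t^i$.

\begin{corollary}\label{cor:explicit}
The lift in Theorem~\ref{thm:main} satisfies the following bounds.
\begin{enumerate}
\item The central baseline has $L\le17S\sqrt\kappa$.
\item If the convex hull of every $\X_t^i$ contains the origin, the central baseline has $L\le17S$.
\item Assume the stochastic setting and the diversity assumption of \cite{GS}. Let $\pi_t$ be the point mass obtained by applying their first-round selection rule to $\X_t$. With probability at least $1-\delta$,
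\[
L\le1+\exp\big(S\sqrt{2\log(T/\delta)/N}\big).
\]
So if $N\ge S^2\log(T/\delta)$, then $R(T)=\tilde O(dN(\sum_t\dmu_t^\star)^{1/2}+S^4d^2N^2)$ with probability at least $1-2\delta$.
\end{enumerate}
\end{corollary}

\textbf{Remark:} Apart from producing the baseline sample, a round without a refit takes time $\tilde O(NKd^2)$. A refit reads the stored history and takes time $t\cdot\mathrm{poly}(d,N,\log(ST))$. Thus $\tilde O(\kappa dN)$ rounds have cost linear in $t$. The corresponding count in \cite{GS} is $\tilde O(\kappa d^2N^2S^6)$.

\section{\algbase\ and \algfix}\label{sec:base}

We now look for the best baseline. The definition of $\Lambda(\X)$ involves $K^N$ variables, and it does not split over slots because the norm constraint and the saturation of $\mu$ couple them. We relax these two couplings with multipliers $\nu$ and $\alpha$. For $\vt\in\R^d$ and a distribution $p^i$ on $\X^i$, let
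\[
z_i(\vt)=\max_{\x\in\X^i}\ip{\x}{\vt},\qquad \psi_i(p^i,\vt)=\log\E_{\x\sim p^i}e^{\ip{\x}{\vt}}.
\]
Define
\[
\Phi(p,\alpha,\nu)=\nu S^2+\sum_{i=1}^N\max_{\|\vt\|\le S}\big\{\alpha z_i(\vt)-\nu\|\vt\|^2-\psi_i(p^i,\vt)\big\},
\qquad
\Gamma=\inf_{p,\;\alpha\in[0,1],\;\nu\ge0}\Phi(p,\alpha,\nu).
\]

\begin{algorithm}[ht]
\caption{\algbase}\label{alg:base}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\X^1,\dots,\X^N$ and $S$.
\STATE Find a feasible $(p,\alpha,\nu)$ with $\Phi(p,\alpha,\nu)\le\Gamma+1$.
\STATE Return the baseline with marginals $\pi^i=(1-\frac1{2N})p^i+\frac1{2N}\mathrm{Unif}(\X^i)$.
\end{algorithmic}
\end{algorithm}

The difficulty is to show that the relaxation loses little. Its dual solution is a random parameter that meets the constraints only on average. We splice independent copies of this parameter at a bounded number of places, which removes its fluctuations. There are only polynomially many ways to splice, so a union bound shows that the result is still hard for any given distribution over slates. The proof is in Appendix~\ref{app:base}.

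\begin{theorem}[Near-optimal baseline]\label{thm:baseline}
Let $\zeta=\min\{K,e^{2S/\sqrt N}\}$. \algbase\ runs in time $\mathrm{poly}(N,K,d,S)$, and its output satisfies
\[
\max_{\bt\in\Theta}L(\pi,\bt)\le(2NS\zeta)^C\Lambda(\X).
\]
\end{theorem}

When the items are fixed, we can also discard poor items first and so make $\chi$ a constant. A \emph{duel} between two slates plays each of them once, and repeats until the two rewards differ. The slate with reward $1$ wins. This is von Neumann's pairing device \cite{vN}. A \emph{comparison} of $\ba'$ with $\ba$ consists of $\lceil18\log(4NKT)\rceil$ duels, and its \emph{score} is the fraction won by $\ba'$. We write $\ba[i\leftarrow\x]$ for $\ba$ with the item $\x$ placed in slot $i$.

\begin{algorithm}[ht]
\caption{\algfix\ (halted after $T$ rounds)}\label{alg:fix}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $T$, $S$, $\X^1,\dots,\X^N$ and a baseline $\pi$.
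\STATE Play independent draws from $\pi$ until one earns reward $1$. Call that slate $\ba$.
\STATE For each $i$ and each $\x\in\X^i$ in turn, compare $\ba[i\leftarrow\x]$ with $\ba$. If the score exceeds $2/3$, replace $\ba$ by $\ba[i\leftarrow\x]$.
\STATE For each $i$ and each $\x\in\X^i\setminus\{\ba^i\}$, compare $\ba[i\leftarrow\x]$ with $\ba$. If the score is below $1/3$, discard $\x$.
\STATE Run \algofu\ afresh on the remaining items, with $\delta=1/T$ and the point mass at $\ba$ as baseline.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of \algfix]\label{thm:fixed}
In the fixed-arm setting,
\[
\E R(T)=\tilde O\Big(dN\sqrt{T\dmu^\star}+(NK+S^4d^2N^2)\,L(\pi,\bt^\star)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:fix}. Substituting Theorem~\ref{thm:baseline} into Theorems~\ref{thm:main} and~\ref{thm:fixed} gives our bounds in terms of $\Lambda$.

\begin{corollary}\label{cor:opt}
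With baselines computed by \algbase, both algorithms run in polynomial time. In the contextual setting, with probability at least $1-\delta$, \algofu\ has
\[
R(T)=\tilde O\Big(dN\sqrt{\textstyle\sum_t\dmu_t^\star}+d^2\big(2NSe^{S/\sqrt N}\big)^C\max_t\Lambda(\X_t)\Big).
\]
In the fixed-arm setting, \algfix\ has
\[
\E R(T)=\tilde O\Big(dN\sqrt{T\dmu^\star}+d^2(2NSK)^C\Lambda(\X)\Big).
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The algorithms in this section may know $\X$ and the horizon, and may use unlimited computation. Both proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\X$ be any set of slates with $\Lambda=\Lambda(\X)\ge48S$. For every algorithm there are $\bt^\star\in\Theta$ and $T\le e^{2S}$ such that
\[
T\dmu^\star\le\frac{\Lambda}{12S}\qquad\text{and}\qquad\E R(T)\ge\frac{\Lambda}{96S}.
\]
Consequently, if $\E R(T)\le A_1\sqrt{T\dmu^\star}+A_2$ for all such $\bt^\star$ and $T$, then $4A_1^2+A_2\ge\Lambda/(192S)$.
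\end{theorem}

So any guarantee with a polynomial leading coefficient has burn-in $\Lambda$, up to polynomial factors. This applies to contextual problems too, because the environment may repeat the hardest set available to it. The next result shows that a power of $\min\{K,e^{S/\sqrt N}\}$ must appear in the upper bounds.

\begin{proposition}\label{prop:swap}
Let $\xi=S/\sqrt N\ge12$. There are fixed item sets with $d=O(\xi)$, $K=\lceil e^{\xi/8}\rceil+1$ and $\Lambda\le2$ on which every algorithm has $\E R(T)\ge T/5$ at $T=\lfloor e^{\xi/8}/4\rfloor$, for some $\bt^\star\in\Theta$.
\end{proposition}

\section{Conclusions}

The burn-in of a logistic slate bandit is determined by the minimax lift of its item sets, and it can be attained in polynomial time with no diversity assumption. The characterization is tight up to polynomial factors for fixed items, and for arbitrary contexts when $N\ge S^2$. Two gaps remain. The exponent that our proof gives in Theorem~\ref{thm:baseline} is large, although it plays no role in Theorems~\ref{thm:main} and~\ref{thm:fixed} or in Corollary~\ref{cor:explicit}. Also, with changing items and few slots, the minimum in Theorem~\ref{thm:main} may equal $\kappa$, and we do not determine the optimal burn-in in that regime.

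\appendix

\section{General Results and Notations}

The functions $\mu$, $1-\mu$ and $\dmu=\mu(1-\mu)$ have logarithmic derivatives bounded by $1$ in absolute value. So each changes by a factor of at most $e^{|z-z'|}$ between $z$ and $z'$. Also $\dmu\le1/4$ and $\frac12\min\{1,e^z\}\le\mu(z)\le\min\{1,e^z\}$. We use these facts without comment.

\begin{lemma}\label{lem:markov}
If $|Z|\le S$, then each of $\P(Z\ge\E Z-1)$ and $\P(Z\le\E Z+1)$ is at least $1/(3S)$.
\end{lemma}
\begin{proof}
Markov's inequality for $S-Z$ gives $\P(Z\ge\E Z-1)\ge1/(S-\E Z+1)\ge1/(3S)$. Apply this to $-Z$ for the other bound.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_T\in[0,1]$ be adapted, and let $\bar X_t$ be the conditional mean of $X_t$ given the preceding $\sigma$-algebra. Each of the following holds with probability at least $1-\delta$:
\[
\textstyle\sum_tX_t\le2\sum_t\bar X_t+\log(1/\delta),\qquad \sum_t\bar X_t\le2\sum_tX_t+2\log(1/\delta).
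\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_t(X_t-2\bar X_t)$ and $\exp\sum_t(\bar X_t/2-X_t)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

We also use the theorem of Stromquist and Woodall \cite{SW}: given $k$ non-atomic probability measures on a compact interval and $\lambda\in[0,1]$, some union of at most $k$ intervals has measure $\lambda$ under each of them.

\begin{lemma}[Splicing]\label{lem:splice}
Let $f_1,\dots,f_n:[0,N]\to\R^3$ be bounded and measurable. There is a step function $j:[0,N]\to[n]$ with at most $24$ jumps such that
\[
\int_0^Nf_{j(v)}(v)\,dv=\frac1n\sum_{k=1}^n\int_0^Nf_k(v)\,dv .
\]
\end{lemma}
\begin{proof}
Take two bounded functions $f,f'$ and $\lambda\in[0,1]$. Apply the quoted theorem to four measures. One is uniform. The other three have densities proportional to the coordinates of $f-f'$, each increased by a constant that makes it positive. We obtain a union $E$ of at most four intervals with $\int_E(f-f')=\lambda\int(f-f')$. The function equal to $f$ on $E$ and to $f'$ elsewhere has integral $\lambda\int f+(1-\lambda)\int f'$.

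By Carath\'eodory's theorem, the average in the lemma is a convex combination of four of the integrals $\int f_k$. Three successive applications of the previous paragraph realize this combination, and each adds at most eight jumps.
\end{proof}

\section{Regret Analysis for \algofu}\label{app:ofu}

Let $\hat\bt_t$ and $\bW_t$ be the values of $\hat\bt$ and $\bW$ used in round $t$. Write $\omega_t=\omega_t(\bt^\star)$ and $\bH_t=\bH_t(\bt^\star)$. Let $\mathcal P$ be the set of probing rounds. Let $\E_t$ denote expectation given the past, $\X_t$ and $\pi_t$. This information determines whether $t\in\mathcal P$. The definitions give
\begin{equation}\label{eq:basic}
\tr(\bW_t^{-1}\bM_t)=\varepsilon_t\le\eta,\qquad \gamma\eta=4,\qquad N/m\le8S^2,\qquad 2S\sqrt{m/N}\le1\ \text{ if }m>1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event $\mathcal E$ of Lemma~\ref{lem:mle}, which has probability at least $1-\delta/3$. By Lemmas~\ref{lem:matrix} and~\ref{lem:potential},
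\begin{equation}\label{eq:two}
\|\hat\bt_t-\bt^\star\|^2_{\bW_t}\le\gamma\ \text{ for all }t,\qquad\qquad \textstyle\sum_t\omega_t\varepsilon_t\le\beta .
\end{equation}

\underline{\textbf{Bounding the optimistic rounds:}} Fix $t\notin\mathcal P$ and use the notation of Lemma~\ref{lem:plan}. Here $B(\bb_t)=B_t\le\sum_iw_i\le\eta$, so $\varepsilon_t=B_t$. Since $\bW_t$ is block diagonal, \eqref{eq:two} gives
\[
0\le\ip{\x_t^{\star,i}-\hat\x^i}{\bt^{\star,i}}\le\sqrt{\gamma B^i(\x_t^{\star,i})}-g^i(\x_t^{\star,i}).
\]
Thus all items of $\x_t^\star$ are admissible. Every $\x\in\Q_t$ has $g(\x)\le g(\bb_t)$ and $B(\x)\le B_t$. By \eqref{eq:two} and Lemma~\ref{lem:plan},
\[
\ip{\x_t^\star-\x}{\bt^\star}\le\Big[\sqrt{\gamma B(\x_t^\star)}-g(\x_t^\star)\Big]+\Big[g(\x)+\sqrt{\gamma B(\x)}\Big]\le3\sqrt{\gamma\varepsilon_t}\le6 .
\]
The true logits of $\x_t^\star$ and of all slates in $\Q_t$ therefore lie in an interval of length $6$. On this interval $\dmu\le e^6\sqrt{\dmu_t^\star\omega_t}$. The mean value theorem, Cauchy--Schwarz and \eqref{eq:two} give
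\[
\sum_{t\notin\mathcal P}r_t\le3e^6\sum_{t\notin\mathcal P}\sqrt{\gamma\dmu_t^\star\,\omega_t\varepsilon_t}\le3e^6\sqrt{\gamma\beta\textstyle\sum_t\dmu_t^\star}.
\]

\underline{\textbf{Bounding the probing rounds:}} Fix $t\in\mathcal P$. Slot $i$ contains two items at distance $\sqrt{w_i}$ in the norm $\|\cdot\|_{(\bW_t^i)^{-1}}$, so one of them is at distance at least $\sqrt{w_i}/2$ from $\ba_t^i$. Hence $B_t\ge\frac m{4N}\sum_iw_i$, and \eqref{eq:basic} gives $\varepsilon_t\ge\eta/(32S^2)$. By \eqref{eq:two},
\begin{equation}\label{eq:budget}
\sum_{t\in\mathcal P}\omega_t\le1024S^2\beta^2 .
\end{equation}
Since $r_t\le1\le\kappa\omega_t$, these rounds have total regret at most $1024S^2\beta^2\kappa$.

For the other bound, apply the two parts of Lemma~\ref{lem:mart} to $r_t\mathbf 1\{t\in\mathcal P\}$ and $\omega_t\mathbf 1\{t\in\mathcal P\}$, each with failure probability $\delta/3$. Together with Lemma~\ref{lem:probe}, they give
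\[
\sum_{t\in\mathcal P}r_t\le80e^2S^2\chi^2L\Big(2\sum_{t\in\mathcal P}\omega_t+2\log\frac3\delta\Big)+\log\frac3\delta\le CS^4\beta^2\chi^2L .
\]
The last step uses \eqref{eq:budget} and $\chi,L\ge1$. This proves the regret bound.

Finally, each refit after the first ends a block of rounds whose $\varepsilon_s$ sum to more than $1$. By \eqref{eq:two}, $\sum_t\varepsilon_t\le\kappa\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $\bc$ be the mean of the central baseline in round $t$. Put $\bar z=\ip{\bc}{\bt^\star}$ and $z^\star=\ip{\x_t^\star}{\bt^\star}$. By Lemma~\ref{lem:markov}, the baseline succeeds with probability at least $\min\{1,e^{\bar z}\}/(6eS)$. If $\bc=\mathbf 0$, this proves part 2.

In general, the least-norm property in each slot gives $\ip{\bc}{\x_t^\star-\bc}\ge0$, which is the same as $\|\x_t^\star-2\bc\|\le\|\x_t^\star\|$. Hence $z^\star-2\bar z\le S\|\x_t^\star\|\le\log\kappa$. Since $\mu_t^\star\le\min\{1,e^{z^\star/2}\}$, the lift is at most $6eS\max\{1,e^{z^\star/2-\bar z}\}\le17S\sqrt\kappa$. This proves part 1.

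The first-round rule of \cite{GS} picks the item for slot $i$ as a fixed function of that slot's set. Their assumption at $t=1$ says that this item has mean zero. As the sets are i.i.d.\ over time, the baseline logit in every round is a sum of independent centered terms bounded by $\|\bt^{\star,i}\|/\sqrt N$. By Hoeffding's inequality it is below $-v$ with probability at most $e^{-Nv^2/(2S^2)}$. Take $v=S\sqrt{2\log(T/\delta)/N}$. A union bound gives $L\le1/\mu(-v)=1+e^v$ with probability at least $1-\delta$. If $N\ge S^2\log(T/\delta)$, then both $v$ and $\chi$ are bounded by constants.
\end{proof}

\subsection{Supporting Lemmas for Theorem~\ref{thm:main}}

\begin{lemma}[Planning]\label{lem:plan}
For an item $\x\in\X_t^i$, let $g^i(\x)=\ip{\hat\x^i-\x}{\hat\bt^i}\ge0$ and $B^i(\x)=\|\x-\hat\x^i\|^2_{(\bW^i)^{-1}}$. Call the item \emph{admissible} if $g^i(\x)\le\sqrt{\gamma B^i(\x)}$. For a slate, let $g$ and $B$ be the sums of $g^i$ and $B^i$ over its items. In time $O(NK\log(2NK))$ one can find from these numbers a slate $\bb$ such that
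\[
g(\bb)\le\sqrt{\gamma B(\bb)}\qquad\text{and}\qquad\sqrt{\gamma B(\x)}-g(\x)\le\sqrt{\gamma B(\bb)}
\]
for every slate $\x$ of admissible items.
\end{lemma}
\begin{proof}
If all admissible items have $B^i=0$, take $\bb=\hat\x$. Otherwise, for $\lambda\ge0$ let
\[
F(\lambda)=\sum_i\max_{\x\in\X_t^i\text{ admissible}}\{\lambda B^i(\x)-g^i(\x)\}.
\]
This function is nonnegative, nondecreasing, unbounded and piecewise linear with at most $NK$ pieces. After sorting its breakpoints, we can solve a quadratic to find $\lambda>0$ with $F(\lambda)=\gamma/(4\lambda)$. Put $B_0=\gamma/(4\lambda^2)$. Every slate of admissible items satisfies
\[
\sqrt{\gamma B(\x)}-g(\x)\le\frac\gamma{4\lambda}+\lambda B(\x)-g(\x)\le\frac{\gamma}{2\lambda}=\sqrt{\gamma B_0}.
\]
It remains to find $\bb$ with $B(\bb)\ge B_0$ and $g(\bb)\le\sqrt{\gamma B(\bb)}$.

Let the slate $\bv$ attain $F(\lambda)$. Then $B(\bv)\ge F(\lambda)/\lambda=B_0$. Also $g^i(\bv^i)\le\lambda B^i(\bv^i)$ for all $i$, because $\hat\x^i$ is admissible. If some $B^i(\bv^i)\ge B_0$, take $\bb=\hat\x[i\leftarrow\bv^i]$ and use the admissibility of $\bv^i$. Otherwise, replace the items of $\hat\x$ by those of $\bv$ one at a time until $B_0\le B(\bb)<2B_0$. Then $g(\bb)\le\lambda B(\bb)\le\lambda\sqrt{2B_0B(\bb)}\le\sqrt{\gamma B(\bb)}$.
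\end{proof}

Because the coins in different slots are independent, for every $\bu\in\R^{dN}$ we have
\begin{equation}\label{eq:v}
v_s(\bu):=\E_{\x\sim\mathrm{Unif}(\Q_s)}\ip{\x}{\bu}^2=\ip{\bc_s}{\bu}^2+\tfrac14\textstyle\sum_i\ip{\bD_s^i}{\bu^i}^2\ \ge\ \tfrac14\bu^\top\bM_s\bu .
\end{equation}

\begin{lemma}\label{lem:mle}
There is an event $\mathcal E$ of probability at least $1-\delta/3$ on which the following holds. For all $t\le T$ and all $\bt\in\Theta$ with $\mathcal L_t(\bt)\le\mathcal L_t(\bt^\star)+1$,
\[
\sum_{s<t}\max\{\omega_s(\bt),\omega_s\}\,\min\{1,v_s(\bt-\bt^\star)\}\le\beta .
\]
\end{lemma}
\begin{proof}
We begin with the standard Hellinger analysis of maximum likelihood (see \cite{Zh}). Let $\phi(z)=\arcsin\sqrt{\mu(z)}$, so that $\phi'=\sqrt{\dmu}/2$. Define
\[
h(z,z')=1-\sqrt{\mu(z)\mu(z')}-\sqrt{(1-\mu(z))(1-\mu(z'))}=1-\cos(\phi(z)-\phi(z')).
\]
Let $h_s(\bt)$ be the average of $h(\ip{\x}{\bt},\ip{\x}{\bt^\star})$ over $\x\in\Q_s$. Given the past and $\Q_s$, the square root of the likelihood ratio of $\bt$ to $\bt^\star$ in round $s$ has mean $1-h_s(\bt)\le e^{-h_s(\bt)}$. So
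\[
\exp\Big(\sum_{s<t}h_s(\bt)-\tfrac12\big(\mathcal L_t(\bt)-\mathcal L_t(\bt^\star)\big)\Big)
\]
is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality at each point of a $(1/T)$-net of $\Theta$ of size at most $(3ST)^{dN}$. Each loss is $1$-Lipschitz and each $h_s$ is $\frac14$-Lipschitz, so passing to the net changes the exponent by at most $3/4$. With probability at least $1-\delta/3$, all $t$ and $\bt$ as in the lemma therefore satisfy
\begin{equation}\label{eq:hel}
\sum_{s<t}h_s(\bt)\le dN\log(3ST)+\log(3/\delta)+2=\beta/108 .
\end{equation}

We now bound $h_s$ from below. Integrating $\phi'$ from $z$ towards $z'$ gives $|\phi(z)-\phi(z')|\ge\frac12\sqrt{\dmu(z)/e}\,\min\{1,|z-z'|\}$. Also $1-\cos a\ge4a^2/\pi^2$ for $|a|\le\pi/2$, and $e\pi^2<27$. By symmetry,
\[
h(z,z')\ge\tfrac1{27}\max\{\dmu(z),\dmu(z')\}\min\{1,(z-z')^2\}.
\]
For uniform $\x\in\Q_s$, the variable $Z=\ip{\x}{\bt-\bt^\star}$ is a constant plus a Rademacher sum. With $v=\E Z^2$ we thus have $\E Z^4\le3v^2$. By Cauchy--Schwarz,
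\[
\E\min\{1,Z^2\}\ge\E\frac{Z^2}{1+Z^2}\ge\frac{v}{1+3v}\ge\frac{\min\{1,v\}}4 .
\]
Hence $h_s(\bt)\ge\frac1{108}\max\{\omega_s(\bt),\omega_s\}\min\{1,v_s(\bt-\bt^\star)\}$. Substitute this into \eqref{eq:hel}.
\end{proof}

\begin{lemma}\label{lem:matrix}
On $\mathcal E$, for all $t\le T$, we have $\bW_t\preceq8\bH_t$, $\bH_t\preceq11\bW_t$ and $\|\hat\bt_t-\bt^\star\|_{\bW_t}^2\le\gamma$. In rounds with a refit, $\bH_t\preceq10\bW_t$.
\end{lemma}
\begin{proof}
We use induction on $t$. For $s<t$, the induction hypothesis and \eqref{eq:basic} give
\begin{equation}\label{eq:lev}
\bM_s\preceq\varepsilon_s\bW_s\preceq8\eta\bH_s\preceq\bH_t/(4\beta).
\end{equation}
Suppose that round $t$ has a refit, and put $\bu=\hat\bt_t-\bt^\star$. Call $s<t$ \emph{good} if $v_s(\bu)\le1$, and \emph{bad} otherwise. Lemma~\ref{lem:mle} and \eqref{eq:lev} show that
\begin{equation}\label{eq:bad}
\sum_{s\text{ good}}\omega_sv_s(\bu)\le\beta,\qquad\sum_{s\text{ bad}}\max\{\omega_s(\hat\bt_t),\omega_s\}\bM_s\preceq\tfrac14\bH_t .
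\end{equation}
Using $\|\bu\|\le2S$ and \eqref{eq:v}, we get $\|\bu\|_{\bH_t}^2\le4\beta+4\beta+\frac14\|\bu\|_{\bH_t}^2$. Hence $\|\bu\|^2_{\bH_t}\le16\beta$.

Next, let $s$ be good, so that $|\ip{\bc_s}{\bu}|\le1$. We check that $\frac12\sum_i|\ip{\bD_s^i}{\bu^i}|\le1$ as well.
\begin{itemize}
\item If $s\in\mathcal P$ and $m=1$, at most one term is nonzero, and the claim follows from \eqref{eq:v}.
\item If $s\in\mathcal P$ and $m>1$, the expression is at most $\sqrt{m/N}\,\|\bu\|\le1$, by \eqref{eq:basic}.
\item If $s\notin\mathcal P$, it is at most $\frac12\sqrt{B_s}\,\|\bu\|_{\bW_s}\le\frac12\sqrt{\eta\cdot8\cdot16\beta}=1$, since $\bW_s\preceq8\bH_t$.
\end{itemize}
By \eqref{eq:range}, $|\ip{\x}{\bu}|\le2$ on $\Q_s$. So $\omega_s(\hat\bt_t)$ and $\omega_s$ agree within a factor $e^2$ for good $s$. With \eqref{eq:bad}, this gives
\[
\bW_t\preceq(e^2+\tfrac14)\bH_t,\qquad\bH_t\preceq e^2\bW_t+\tfrac14\bH_t .
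\]
Therefore $\bW_t\preceq8\bH_t$, $\bH_t\preceq10\bW_t$ and $\|\bu\|_{\bW_t}^2\le128\beta=\gamma$.

If round $t$ has no refit, let $t_0<t$ be the last round that had one. The estimate and $\bW$ are unchanged since then, while $\bH$ has increased. So the first and third claims persist. For the second,
\[
\bH_t\preceq\bH_{t_0}+\tfrac14\sum_{s=t_0}^{t-1}\varepsilon_s\bW_{t_0}\preceq11\bW_t .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:potential}
On $\mathcal E$, $\sum_{t\le T}\omega_t\varepsilon_t\le\beta$.
\end{lemma}
\begin{proof}
This is the elliptical potential argument of \cite{APS}. Let $q_t=\omega_t\tr(\bH_t^{-1}\bM_t)$. Lemma~\ref{lem:matrix} gives $\omega_t\varepsilon_t\le11q_t$ and $q_t\le2\eta\le1$. So $\det\bH_{t+1}/\det\bH_t\ge1+q_t\ge e^{q_t/2}$. Since $\omega_t\bM_t\preceq\mathbf I$ and $\bH_1\succeq S^{-2}\mathbf I$,
\[
\sum_t\omega_t\varepsilon_t\le22\,dN\log(1+S^2T)\le44\,dN\log(3ST)\le\beta .\qedhere
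\]
\end{proof}

\begin{lemma}[Cost of information]\label{lem:probe}
In every probing round, $\E_tr_t\le40e^2S^2\chi^2L\;\E_t\omega_t$.
\end{lemma}
\begin{proof}
Write $z(\x)=\ip{\x}{\bt^\star}$. Let $\bar\chi$ be the larger of $e$ and the swap factor of round $t$ alone, so $\bar\chi\le e\chi$. Two slates that differ in at most $m$ slots have logits within $\log\bar\chi$. For $m=1$ this is the definition. For $m>1$ the difference is at most $2S\sqrt{m/N}\le1$. With $\ba=\ba_t$, it follows that
\[
\omega_t\ge\dmu(z(\ba))/\bar\chi,\qquad r_t\le\mu_t^\star\big(1-\mu(z(\x_t))\big)\le\mu_t^\star\min\{1,\bar\chi(1-\mu(z(\ba)))\}.
\]
Let $\ba'\sim\pi_t$ be independent of $\ba$. By the definition of the lift,
\[
\E_tr_t\le L(\pi_t,\bt^\star)\,\E_tY,\qquad Y=\mu(z(\ba'))\min\{1,\bar\chi(1-\mu(z(\ba)))\}.
\]
Walk from $\ba$ to $\ba'$ by replacing fixed blocks of at most $m$ slots. This visits $\lceil N/m\rceil+1\le10S^2$ slates. Each has law $\pi_t$, because the slots are independent under $\pi_t$. There are three cases.
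\begin{itemize}
\item If $z(\ba')\le0$, then $Y\le2\dmu(z(\ba'))$.
\item If $z(\ba)\ge0$, then $Y\le2\bar\chi\dmu(z(\ba))$.
\item Otherwise the logit changes sign along the walk. Some visited slate $\bv$ then has $|z(\bv)|\le\log\bar\chi$, so $Y\le1\le4\bar\chi\dmu(z(\bv))$.
\end{itemize}
In every case $Y$ is at most $4\bar\chi$ times the sum of $\dmu(z(\cdot))$ over the visited slates. Hence $\E_tY\le40S^2\bar\chi\,\E_t\dmu(z(\ba))\le40S^2\bar\chi^2\,\E_t\omega_t$.
\end{proof}

\section{Analysis of \algbase}\label{app:base}

Write $z^\star(\bt)=\max_{\x\in\X}\ip{\x}{\bt}=\sum_iz_i(\bt^i)$.

\begin{proof}[Proof of Theorem~\ref{thm:baseline}]
The bound on the lift follows from Lemmas~\ref{lem:upper} and~\ref{lem:gap}. It remains to bound the running time.

The function $\Phi$ is convex, because $\psi_i$ is concave in $p^i$. For a fixed item $\x$, the map $\vt\mapsto\alpha\ip{\x}{\vt}-\nu\|\vt\|^2-\psi_i(p^i,\vt)$ is concave. So evaluating $\Phi$ takes at most $NK$ concave maximizations over a ball in $\R^d$. Taking $\vt=\mathbf 0$ shows that $\Phi\ge\nu S^2$. Taking $\alpha=0$ and $\nu=1/(2S)$, and using $-\psi_i\le\|\vt\|/\sqrt N$, shows that $\Gamma\le S$. We may therefore restrict $\nu$ to $[0,1]$. On this domain the logarithm of the Lipschitz constant of $\Phi$ is $O(S+\log(NK))$. The ellipsoid method thus reaches accuracy $1$ in time $\mathrm{poly}(N,K,d,S)$.
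\end{proof}

\subsection{Supporting Lemmas for Theorem~\ref{thm:baseline}}

\begin{lemma}\label{lem:upper}
The output of \algbase\ satisfies $L(\pi,\bt)\le CN^3S^3\zeta e^\Gamma$ for all $\bt\in\Theta$.
\end{lemma}
\begin{proof}
Identify $p$ with the product of the $p^i$. For $\bt\in\Theta$ we have $\min\{0,z^\star(\bt)\}\le\alpha z^\star(\bt)$ and $\nu(S^2-\|\bt\|^2)\ge0$. Hence
\[
\min\{0,z^\star(\bt)\}-\log\E_pe^{\ip{\x}{\bt}}\le\Phi(p,\alpha,\nu)\le\Gamma+1 .
\]
Now fix $\bt\in\Theta$, and let $Z(\x)=\ip{\x}{\bt}$. Choose $s\in[0,1]$ to minimize $\E_\pi e^{sZ}$. Apply the last display to $s\bt$, and use $\pi\ge(1-\frac1{2N})^Np\ge p/2$. This gives
\[
\E_\pi e^{sZ}\ge\tfrac12e^{-\Gamma-1}\min\{1,e^{sz^\star(\bt)}\}\ge\tfrac12e^{-\Gamma-1}\mu(z^\star(\bt)).
\]
Let $q(\x)\propto\pi(\x)e^{sZ(\x)}$, which is again a product distribution. Let $f(z)=\min\{e^{-sz},e^{(1-s)z}\}$. Then $\E_\pi\mu(Z)\ge\frac12\,\E_\pi e^{sZ}\cdot\E_qf(Z)$. So it suffices to show that $\E_qf(Z)\ge1/(CN^3S^3\zeta)$.

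The derivative of $\log\E_\pi e^{sZ}$ in $s$ is $\E_qZ$. If $s=0$, then $\E_qZ\ge0$ and $f\ge1/e$ on $[-1,\infty)$. If $s=1$, then $\E_qZ\le0$ and $f\ge1/e$ on $(-\infty,1]$. In both cases Lemma~\ref{lem:markov} gives $\E_qf(Z)\ge1/(3eS)$.

If $0<s<1$, then $\E_qZ=0$. Draw $\ba,\ba'$ independently from $q$, and let $G_i=z_i(\bt^i)-\ip{\ba^i}{\bt^i}\ge0$. Every item has probability at least $1/(2NK)$ under $\pi^i$, so
\[
\E e^{sG_i}=\frac{e^{sz_i(\bt^i)}}{\E_{\x\sim\pi^i}e^{s\ip{\x}{\bt^i}}}\le\min\{2NK,e^{2S/\sqrt N}\}\le2N\zeta .
\]
Put $A=12N^2S\zeta$. By Markov's inequality, $\P(\max_ie^{sG_i}>A)\le1/(6S)$. By Lemma~\ref{lem:markov}, the event
\[
Z(\ba)\le1,\qquad\max_ie^{sG_i}\le A,\qquad Z(\ba')\ge-1
\]
has probability at least $1/(18S^2)$. Walk from $\ba$ to $\ba'$, replacing slots $1,\dots,N$ in order. Step $i$ raises $Z$ by at most $G_i$. On the event above, the first visited slate with $Z\ge-1$ therefore has $Z\le1+\max_iG_i$, and there $f(Z)\ge1/(eA)$. All $N+1$ visited slates have law $q$. Hence $(N+1)\,\E_qf(Z)\ge1/(18eS^2A)$.
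\end{proof}

The next lemma is in the spirit of Shapley--Folkman bounds on duality gaps \cite{AE}, which leave a bounded number of coordinates fractional. We need in addition that the rounded solution comes from a polynomial-size family. Lemma~\ref{lem:splice} provides this.

\begin{lemma}\label{lem:gap}
$e^\Gamma\le(2NS\zeta)^C\Lambda(\X)$.
\end{lemma}
\begin{proof}
Let $\pi^\circ$ be any distribution on $\X$. We construct a parameter at which its lift is large.

\emph{Step 1: a hard prior.} In $\Phi$, replace the maximum over $\vt$ in slot $i$ by a maximum over probability measures $\rho_i$ on the ball of radius $S$. The set of tuples $(\rho_i)$ is convex and weakly compact. The objective is affine and continuous in $(\rho_i)$, and convex and continuous in $(p,\alpha,\nu)$. By the minimax theorem \cite{Sion}, there are $\rho_1,\dots,\rho_N$ with
\[
\Gamma=\inf_{p,\alpha,\nu}\Big\{\nu S^2+\sum_i\E_{\rho_i}\big[\alpha z_i(\vt)-\nu\|\vt\|^2-\psi_i(p^i,\vt)\big]\Big\}.
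\]
Since $\Gamma\ge0$ and $\nu$ is unbounded, $\sum_i\E_{\rho_i}\|\vt\|^2\le S^2$. Let $p^i$ now denote a maximizer of $\E_{\rho_i}\psi_i(\cdot,\vt)$. Write $\psi_i(\vt)=\psi_i(p^i,\vt)$ and $\ell_i=z_i-\psi_i$, so that $0\le\ell_i(\vt)\le2\|\vt\|/\sqrt N$. Evaluating the infimum gives
\begin{equation}\label{eq:dual}
\Gamma=\bar\ell-\bar z_+,\qquad\text{where}\quad\bar\ell=\sum_i\E_{\rho_i}\ell_i,\quad\bar z=\sum_i\E_{\rho_i}z_i .
\end{equation}
The derivative of $\E_{\rho_i}\psi_i(\cdot,\vt)$ at $p^i$ towards any point mass is nonpositive. This is the optimality condition for log-optimal portfolios \cite{BC}, and it reads
\begin{equation}\label{eq:kelly}
\E_{\rho_i}\exp\big(\ip{\x}{\vt}-\psi_i(\vt)\big)\le1\qquad\text{for all }\x\in\X^i .
\end{equation}
Summing over $\x$ gives $\E_{\rho_i}e^{\ell_i}\le K$. As $\ell_i\le2S/\sqrt N$, we conclude that $\E_{\rho_i}e^{\ell_i}\le\zeta$.

\emph{Step 2: sampling.} Let $n=\lceil24S^4\rceil$, and draw independent $\vt_{ij}\sim\rho_i$ for $i\in[N]$ and $j\in[n]$. Put
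\[
Y_i(\vt)=\big(\|\vt\|^2,\;z_i(\vt),\;\ell_i(\vt)\big),\qquad\hat Y=\frac1n\sum_{i,j}Y_i(\vt_{ij}).
\]
Since $\|Y_i(\vt)\|^2\le6S^2\|\vt\|^2$, we have $\E\|\hat Y-\E\hat Y\|^2\le6S^4/n\le1/4$.

A \emph{pattern} is a map $\sigma:[N]\to\{0,1,\dots,n\}$ with $\sigma(i)\ne\sigma(i+1)$ for at most $48$ indices $i$. There are at most $P=N^{48}(n+1)^{49}$ patterns. For each pattern define
\[
U_\sigma=\E_{\x\sim\pi^\circ}\prod_{i:\,\sigma(i)\ne0}\exp\big(\ip{\x^i}{\vt_{i\sigma(i)}}-\psi_i(\vt_{i\sigma(i)})\big).
\]
For each fixed slate the factors are independent, so \eqref{eq:kelly} gives $\E U_\sigma\le1$. By Markov's inequality and union bounds, each of the following fails with probability at most $1/4$:
\begin{equation}\label{eq:three}
\|\hat Y-\E\hat Y\|\le1,\qquad\max_\sigma U_\sigma\le4P,\qquad\max_{i,j}e^{\ell_i(\vt_{ij})}\le4Nn\zeta .
\end{equation}
Fix an outcome for which all three hold.

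\emph{Step 3: splicing.} Define $f_j(v)=Y_i(\vt_{ij})$ for $v\in[i-1,i)$. Lemma~\ref{lem:splice} gives a step function $j(\cdot)$ with at most $24$ jumps and $\int_0^Nf_{j(v)}(v)\,dv=\hat Y$. Define $\bt$ by
\[
\bt^i=\int_{i-1}^i\vt_{i,j(v)}\,dv .
\]
Let $I$ be the set of slots $i$ for which $j(\cdot)$ jumps inside $(i-1,i)$, so $|I|\le24$. Set $\sigma(i)=0$ for $i\in I$. For $i\notin I$, let $\sigma(i)$ be the value of $j(\cdot)$ on $(i-1,i)$, so that $\bt^i=\vt_{i\sigma(i)}$. Each jump causes at most two changes of $\sigma$, so $\sigma$ is a pattern.

The functions $\|\cdot\|^2$ and $z_i$ are convex. Jensen's inequality and \eqref{eq:three} give
\[
\|\bt\|^2\le S^2+1,\qquad z^\star(\bt)\le\bar z+1 .
\]
Each slot in $I$ contributes at most $\log(4Nn\zeta)$ to the third coordinate of the spliced integral. Hence
\[
\ell':=\sum_{i\notin I}\ell_i(\bt^i)\ge\bar\ell-1-24\log(4Nn\zeta).
\]

\emph{Step 4: the lift.} For $i\in I$ we use only $\ip{\x^i}{\bt^i}\le z_i(\bt^i)$. This yields
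\[
\E_{\pi^\circ}\mu(\ip{\x}{\bt})\le\E_{\pi^\circ}e^{\ip{\x}{\bt}}\le e^{z^\star(\bt)-\ell'}U_\sigma\le4Pe^{z^\star(\bt)-\ell'} .
\]
On the other hand, $\mu(z^\star(\bt))\ge\frac12\exp(z^\star(\bt)-z^\star(\bt)_+)$. By \eqref{eq:dual},
\[
L(\pi^\circ,\bt)\ge\frac{\exp(\ell'-z^\star(\bt)_+)}{8P}\ge\frac{e^{\Gamma-2}}{8P(4Nn\zeta)^{24}} .
\]
Projecting $\bt$ onto $\Theta$ moves it by at most $\sqrt{S^2+1}-S\le1/2$. This changes every logit by at most $1/2$, and the lift by a factor of at most $e$. Since $\pi^\circ$ was arbitrary, the lemma follows.
\end{proof}

\section{Regret Analysis for \algfix}\label{app:fix}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $L=L(\pi,\bt^\star)$ and $z(\x)=\ip{\x}{\bt^\star}$. For the analysis, let Steps 2--4 run to completion and let Step 5 run for $T$ rounds. The actual run is the first $T$ rounds of this process, and regret is nonnegative in every round.

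Step 2 lasts $1/\E_\pi\mu(z(\x))$ rounds in expectation, so its expected regret is at most $L$. Its output $\ba_0$ has law proportional to $\pi(\x)\mu(z(\x))$. Hence $L_0=\mu^\star/\mu(z(\ba_0))$ satisfies $\E L_0=L$.

Consider a duel between slates $\ba$ and $\ba'$ with success probabilities $p$ and $p'$. One pair of plays has regret at most $2\mu^\star(1-\min\{p,p'\})$. It ends the duel with probability
\[
p(1-p')+p'(1-p)\ge\max\{p,p'\}(1-\min\{p,p'\}).
\]
So the duel has expected regret at most $2\mu^\star/p$. The slate $\ba'$ wins it with probability $\mu(z(\ba')-z(\ba))$.

Call a comparison \emph{accurate} if its score differs from this winning probability by less than $1/6$. There are at most $2NK$ comparisons. By Hoeffding's inequality, all are accurate except with probability $1/T$. The exceptional event contributes at most $1$ to $\E R(T)$.

While comparisons are accurate, each replacement in Step 3 increases $z(\ba)$. So, given that all earlier comparisons were accurate, each duel of the next comparison has expected regret at most $2L_0$. These comparisons contribute $O(NKL\log(4NKT))$ in total.

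Suppose that all comparisons are accurate, and call $\ip{\x}{\bt^{\star,i}}$ the value of an item $\x\in\X^i$. Note that $\mu(\log5)=5/6$. An item not installed in Step 3 exceeded the item then in its slot by less than $\log5$ in value, and the value in each slot only increases. So no item exceeds the final $\ba^i$ by $\log5$. Step 4 discards only items of smaller value than $\ba^i$, so the best slate survives. It keeps no item whose value is lower by $\log5$ or more. Thus Step 5 runs with $\chi\le25$ and lift at most $L_0$. By Theorem~\ref{thm:main}, its conditional expected regret is $\tilde O(dN\sqrt{T\dmu^\star}+S^4d^2N^2L_0)$. Taking expectations and adding the contributions proves the theorem.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\Lambda/(48S)\ge1$ and $J=\lceil S\rceil+1\le3S$. For $j\in[J]$ put $T_j=\lceil ne^j\rceil$. Since $\Lambda\le1/\mu(-S)\le2e^S$, we have $T_j\le e^{2S}$. Run the algorithm with horizon $T_j$ and report every reward as $0$. Let $\pi_j$ be the law of its slate in a uniformly random round.

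Apply the definition of $\Lambda$ to $\frac1J\sum_j\pi_j$. It gives $\bt^\star\in\Theta$ such that $\E_{\pi_j}\mu(\ip{\x}{\bt^\star})\le J\mu^\star/\Lambda$ for all $j$. As $e^{-J}<\mu^\star<1$, we can choose $j\in[J]$ with $e^{-j}<\mu^\star\le e^{1-j}$. With $T=T_j$,
\[
n\le T\mu^\star\le en+1\le4n .
\]
In particular, $T\dmu^\star\le4n=\Lambda/(12S)$.

Until its first success, the run under $\bt^\star$ can be coupled with the all-zero run. So the probability of any success is at most $TJ\mu^\star/\Lambda\le1/4$. After a first success, the expected further reward is at most $T\mu^\star$. Therefore
\[
\E R(T)\ge T\mu^\star-\tfrac14(1+T\mu^\star)\ge\tfrac12T\mu^\star\ge\frac n2=\frac{\Lambda}{96S}.
\]
For the last claim, $n/2\le2A_1\sqrt n+A_2\le n/4+4A_1^2+A_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Let $k=\lceil e^{\xi/8}\rceil$ and $d=\lceil64\log k\rceil+1$. Hoeffding's inequality for normalized random sign vectors gives unit vectors $\bv_1,\dots,\bv_k\in\R^{d-1}$ with pairwise inner products at most $1/4$. Let slot $1$ offer $\mathbf 0$ and the items $(1,\bv_j)/\sqrt{2N}$ for $j\in[k]$. Let all other slots offer only $\mathbf 0$. The zero slate succeeds with probability $1/2$, so $\Lambda\le2$.

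Draw $j$ uniformly from $[k]$. Set $\bt^{\star,1}=S(-1/2,\bv_j)/\sqrt2$ and set the other blocks to zero. Item $j$ then has logit $\xi/4\ge3$, and every other nonzero item has logit at most $-\xi/8$.

Consider a reference run in which the zero slate pays a fair coin and all other slates pay $0$. This run is independent of $j$, so it plays item $j$ with probability at most $T/k\le1/4$. The true run can be coupled with it until item $j$ is played or another nonzero item succeeds. The latter has probability at most $Te^{-\xi/8}\le1/4$. So with probability at least $1/2$ the true run never plays item $j$, and each round then has regret at least $\mu(3)-1/2>2/5$. Averaging over $j$ completes the proof.
\end{proof}

\end{document}
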